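\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A cube-root limit to A/B testing with one shared rare good}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bohle, Marynych and Meiners showed that the chi-squared A/B test can lose its
significance level when $n$ visitors share a stock of $c\asymp\sqrt n$ units of a rare good.
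We determine how much can be repaired by changing both the test and the assignment of visitors.
We use their model with unit demand for the rare good and a substitution inequality that
their examples satisfy, and we let $c$ be at most a small constant times $n$.
Over all adaptive assignments, the smallest worst-case root mean squared error for the
difference in expected purchases between the two versions has order $\min\{c,(nc)^{1/3}\}$.
The same rate governs testing. Hence the usual precision $\sqrt n$ can be guaranteed
if and only if $c=O(\sqrt n)$.
For $\sqrt n\ll c\ll n$ and unrestricted conversion rates, the optimal error is asymptotic
to $(nc/32)^{1/3}$. A two-stage design attains it, whereas every assignment drawn in advance
has worst-case error of order $c$.
If available stock may be hidden from $h$ visitors, the optimal order becomes
$\min\{c,(nc)^{1/3},n^{2/3}h^{-1/6}\}$.
\end{abstract}

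\maketitle

\section{Introduction}

An A/B test is meant to predict what would happen if one version of a website were shown
to everybody. When both versions sell from the same stock, the prediction can be wrong.

Bohle, Marynych and Meiners \cite{BMM} quantified this in a model with $n$ visitors,
an abundant good (good $1$), and $c$ units of a rare good (good $2$).
They proved that the chi-squared statistic can have a noncentral limit when $c$ is of order
$\sqrt n$ \cite[Theorem 3.1]{BMM}, and they proposed the construction of valid tests as a
next step. Their theorem concerns one statistic and one assignment rule, the coin toss.
One might hope that a better statistic or a better rule restores the usual precision of
$\sqrt n$ purchases for every stock size. We show that this is impossible in the worst case,
and we find the precision that can be guaranteed. An example shows the obstacle.

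\begin{example}[Two shops, take 1]\label{Exa:shops}
Let $n=4\,000\,000$ and $c=100\,000$. While good $2$ is in stock, a visitor of version $0$
buys something with probability $5\%$, and buys good $2$ with probability $1.5\%$.
For version $1$ these probabilities are $5.25\%$ and $1/30$.
Once good $2$ is gone, the purchase probability is $5\%$ in one shop and $3.5\%$ in another.
The shops are otherwise identical.

Used alone, version $0$ does not run out and yields about $200\,000$ purchases.
Version $1$ runs out after about $3\,000\,000$ visitors. It yields about $207\,500$ purchases
in the first shop and $192\,500$ in the second. The shops should thus make opposite decisions.

Under a fair coin, however, the expected demand for good $2$ is about $96\,667$.
By the Chernoff bound, the experiment sells out with probability below $10^{-24}$.
Outside this event the two shops produce the same data, so no statistic can separate them.
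In both, version $1$ wins the usual test by about $11$ standard errors.
\end{example}

The owner could force a sell-out by giving more traffic to version $1$, but this has a price.
Suppose that version $1$ alone would run out $D$ visitors before the end, and that version $0$
sells good $2$ half as fast. An experiment that gives version $0$ clearly more than $2D$
visitors never sees the empty shelf. It has to guess the behavior of the last $D$ visitors,
at an error of order $Dc/n$. An experiment that gives version $0$ only $O(D)$ visitors predicts
the total for that version with an error of order $n/\sqrt D$.
For the worst $D$, both errors have order $(nc)^{1/3}$.

We prove that no adaptive experiment escapes this dilemma, and that under the assumptions of
Section \ref{sec:model} nothing worse can happen. For $c$ at most a small constant times $n$,
Theorems \ref{Thm:order} and \ref{Thm:tests} give the optimal worst-case rates for estimation
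and testing. They also cover experiments that hide available stock from some visitors.
For $\sqrt n\ll c\ll n$, Theorem \ref{Thm:constant} gives the exact constant when nothing is
hidden, and for most hiding budgets as well.
Since $(nc)^{1/3}$ passes $\sqrt n$ at $c=\sqrt n$, the scale found in \cite{BMM} for one test
is a worst-case barrier for all tests. The cause is different, though. The difficult shops here
are those whose stock is close to the demand of one version, whereas in
\cite[Theorem 3.1]{BMM} the stock is gone after a vanishing fraction of the visitors.

Related work on inventory interference mostly analyzes specified designs.
This includes the bias and power of randomized experiments with reusable listings
\cite{JLLW,JLMW}, the bias and variance of difference-in-means estimators with depletable
listings \cite{JM}, and the bias of experiments on replenishment policies \cite{CBZS}.
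The closest lower bounds we know are the impossibility results for arbitrary interference in
\cite{BA} and the Cram\'er--Rao bound for unbiased estimators in Markovian experiments in
\cite{FLPZ}. Glynn, Johari and Rasouli \cite{GJR} found asymptotically efficient adaptive
designs for irreducible Markov chains, and the idea of using the assignment to steer a system
into informative states is already present there. Their states recur and their rate is the
usual one, while our stock runs out at most once.
Splitting the shared resource is a known remedy \cite{LMK}, with a cost to users studied in
\cite{SYLZ}. The balance behind our exponent resembles the trade-off between regret and
estimation error in bandit experiments \cite{SW}. Here there is no regret objective:
both sides of the balance are errors in the same estimate.
To our knowledge, neither the rate nor the constant for a shared finite stock was known.

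\section{Model assumptions}\label{sec:model}

Throughout, $1\le c\le n$ and $0\le h\le n$ are known integers.
We fix an upper bound $\bar p\in(0,1]$ for the conversion rates and put
\[
p_*:=\min\{\bar p,\tfrac12\},\qquad \sigma^2:=p_*(1-p_*)=\max_{0\le p\le\bar p}p(1-p).
\]
The choice $\bar p=1$ imposes no restriction and gives $\sigma^2=1/4$.
The symbols $C$ and $n_0$ denote constants that depend only on $\bar p$ and may change
from line to line.

\subsection{The shop}

A \emph{shop} consists of probability measures $\mu_0,\mu_1$ on $\N_0\times\{0,1\}$ and
$\nu$ on $\N_0$. For $(\xi^i,\eta^i)\sim\mu_i$ and $\theta\sim\nu$ write
\[
p_i:=\Prob(\xi^i+\eta^i>0),\qquad m_i:=\Prob(\eta^i=1),\qquad p_\theta:=\Prob(\theta>0).
\]
All shops are assumed to satisfy the following.
\begin{itemize}
\item[(B1)] Given the past, a visitor who sees version $i$ and has access to good $2$ buys
amounts of goods $1$ and $2$ with law $\mu_i$. A visitor without access buys an amount of good
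$1$ with law $\nu$. Nobody has access after $c$ units of good $2$ have been sold.
\item[(B2)] $p_0,p_1\le\bar p$.
\item[(B3)] $p_i-m_i\le p_\theta\le p_i$ for $i=0,1$.
\end{itemize}

\noindent
(B1) is the model of \cite[Section 2.2]{BMM} when nobody wants more than one unit of good $2$.

\noindent
(B2) lets the constants reflect prior knowledge that conversion rates are small.

\noindent
(B3) is the substitution inequality. It holds if the absence of good $2$ affects only those who
would have bought it, each of whom then buys good $1$ or leaves.

Both ranking examples in \cite{BMM} have unit demand and satisfy (B3).
Our lower bounds remain true for any larger class of shops. The shops used to prove them
also satisfy the positivity condition in assumption (A2) of \cite{BMM}.

Let $V_i$ be the expected number of visitors who buy something when all $n$ visitors see
version $i$ and have access to good $2$ as long as it lasts. The quantity of interest is
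\[
\Delta:=V_1-V_0 .
\]
Thus $\Delta/n$ is the difference of the expected conversion rates on separate inventories.

\subsection{The experiment}

A \emph{design with budget $h$} is a rule of the following kind.
\begin{itemize}
\item[(D1)] Before each visit, it chooses the version and decides whether to hide good $2$.
It may use all earlier observations and an independent random seed $U$.
\item[(D2)] A visitor has access to good $2$ if it is in stock and not hidden.
While in stock, it is hidden from at most $h$ visitors in total.
\end{itemize}

\noindent
(D1) includes coin tosses, switchback schedules and bandit algorithms.
Estimators and tests are arbitrary measurable functions of the \emph{record}, which consists of
$U$, the decisions and the purchases.

\noindent
(D2) measures the loss of customer choice, which is the reason given in \cite{BMM} for not
splitting the inventory. The case $h=0$ is a fully shared stock.
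The case $h=n$ includes giving each version its own part of the stock.

The minimax error is
\[
R_n(c,h):=\inf_{\text{design},\,\widehat\Delta}\ \sup_{\text{shop}}\
\big(\E[(\widehat\Delta-\Delta)^2]\big)^{1/2}.
\]

\begin{example}[Two shops, take 2]
In Example \ref{Exa:shops}, $(p_0,m_0)=(0.05,0.015)$ and $(p_1,m_1)=(0.0525,1/30)$.
Here (B3) says that $0.035\le p_\theta\le0.05$, and the two shops are the endpoints of this
interval. On average, each visitor moved from version $1$ to version $0$ postpones the sell-out
by $1-m_0/m_1=0.55$ visits. The sell-out therefore leaves the test period once version $0$
receives about $1\,820\,000$ visitors.
\end{example}

\section{Testing for the better version}

All rates are expressed through
\[
r=r_n(c,h):=\min\Big\{\tfrac12(\sigma^2nc)^{1/3},\ \sigma n^{2/3}h^{-1/6}\Big\},
\qquad \rho:=\min\{c,r\},
\]
where $0^{-1/6}:=\infty$.

\subsection{The best possible precision}

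\begin{theorem}\label{Thm:order}
Assume (B1) through (B3). If $n\ge n_0$, $1\le c\le p_*n/8$ and $0\le h\le n$, then
\[
\rho/C\le R_n(c,h)\le C\rho .
\]
\end{theorem}

In this range, $R_n(c,h)/\sqrt n\to\infty$ whenever $c/\sqrt n\to\infty$ and $h/n\to0$.
So beyond the square-root scale, an owner who wants the usual precision in every shop must be
prepared to hide stock from a positive fraction of the visitors.
A budget $h=O(n^2/c^2)$ does not improve the rate at all.

If $c\sim\kappa n$ with $0<\kappa<p_*/8$ and $h=0$, the optimal error for the difference of
conversion rates has order $n^{-1/3}$, although $\Delta$ depends on only five parameters.
The shops responsible have $m_1\to\kappa$. This is the boundary between selling out and not
selling out, which the limit theorems of \cite{BMM} leave aside.

The next result says that, in the worst case, effects of smaller order than $\rho$ are detected
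no more often than the significance level allows by chance.

\begin{theorem}\label{Thm:tests}
Let the assumptions of Theorem \ref{Thm:order} hold and let $\alpha,\beta\in(0,1)$.
Say that a test has level $\alpha$ if it rejects with probability at most $\alpha$ in every shop
with $\Delta=0$.
\begin{itemize}
\item[(a)] For every design with budget $h$, every test of level $\alpha$ and every
$x\in(0,\rho/4]$, there is a shop with $\Delta=x$ in which the test rejects with probability
at most
\[
\alpha+Cx/\rho+Cn^{-1/3}.
\]
\item[(b)] There are a design with budget $h$ and a test of level $\alpha$ that rejects with
probability at least $1-\beta$ in every shop with
$|\Delta|\ge C(\alpha^{-1/2}+\beta^{-1/2})\rho$.
\end{itemize}
\end{theorem}

Between the square-root scale and the linear scale we can identify the constant.

\begin{theorem}\label{Thm:constant}
Assume (B1) through (B3), and let $c_n/\sqrt n\to\infty$ and $c_n/n\to0$.
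\begin{itemize}
\item[(a)] If $h_nc_n^2/n^2\to0$, in particular if $h_n=0$, then
$R_n(c_n,h_n)\sim\frac12(\sigma^2nc_n)^{1/3}$.
\item[(b)] If $h_nc_n^2/n^2\to\infty$ and $h_n/n\to0$, then
$R_n(c_n,h_n)\sim\sigma n^{2/3}h_n^{-1/6}$.
\end{itemize}
\end{theorem}

For $\bar p=1$, the value in (a) is $(nc_n/32)^{1/3}$.
On a fully shared stock, the cube-root rate requires adaptation. Let $R_n^{\rm fix}(c)$ be
defined like $R_n(c,0)$, but with the infimum restricted to designs whose sequence of versions
is a function of $U$ alone.

\begin{proposition}\label{Prop:fixed}
Assume (B1) through (B3). If $c_n\to\infty$ and $c_n\le p_*n/8$, then
\[
\liminf_{n\to\infty}\frac{R_n^{\rm fix}(c_n)}{c_n}\ge\frac{3-2\sqrt2}{2\sqrt2}>0.06 .
\]
\end{proposition}

Since $|\Delta|\le c$ in every shop (Lemma \ref{Lem:value}), such designs improve the worst-case
error of the guess $\widehat\Delta=0$ by at most a constant factor.

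\subsection{An optimal two-stage design}\label{subsec:design}

Put
\begin{equation}\label{eq:delta}
\delta:=\max\Big\{\frac{64\sigma^2n}{c^2},\frac hn\Big\}^{1/3},
\qquad\text{so that}\qquad
r=\sigma\sqrt{\frac n\delta}=\min\Big\{\frac{\delta c}8,\frac{\sigma\delta n}{\sqrt h}\Big\}.
\end{equation}
Suppose that $\delta\le1/20$ and $n\ge n_0$. Let
\[
N:=\lceil\delta n\rceil,\qquad \gamma:=\max\{\delta,c/n\}^{1/4},\qquad
t(m):=\min\{n,c/m\},\quad t(0):=n .
\]
The number $t(m_i)$ approximates how long the stock lasts under version $i$.

\smallskip\noindent
\emph{Pilot.} For $i=0,1$ in turn, show version $i$ until it has had $N$ visitors or has sold
$\lfloor c/4\rfloor$ units of good $2$. Let $\ell_i$ be its number of visitors,
$\hat m_i$ the fraction of them who bought good $2$, and $\hat t_i:=t(\hat m_i)$.
Name the versions $f$ (fast) and $s$ (slow) so that $\hat m_f\ge\hat m_s$, with $f=1$ in a tie.
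Put $\hat\lambda:=\hat m_s/\hat m_f$, with $0/0:=1$, and $D:=n-\hat t_f$.

\smallskip\noindent
\emph{Sell-out branch.} If $D\ge N(1-\hat\lambda+\gamma)$, show version $f$ to all remaining
visitors.

\smallskip\noindent
\emph{Balanced branch.} Otherwise, first hide good $2$ from the next $h$ visitors if
$r<\delta c/8$, and from nobody if $r=\delta c/8$. Then alternate the versions until the end.

\smallskip\noindent
\emph{Estimator.} Let $\hat p_i$ be the empirical conversion rate of all visitors who saw
version $i$ with access to good $2$, and let $M$ be the number of visitors without access.
In the sell-out branch, let $\hat p_\theta$ be the conversion rate of these $M$ visitors if
$M\ge\gamma D/4$, and $\hat p_\theta:=\hat p_f$ otherwise.
In the balanced branch, let $\hat p_\theta$ be the conversion rate of the $h$ visitors from whom
the good was hidden if $r<\delta c/8$, and $\hat p_\theta:=\hat p_s-\hat m_s/2$ otherwise.
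Finally, $\widehat\Delta$ is the point of $[-c,c]$ nearest to
\[
\hat t_1(\hat p_1-\hat p_\theta)-\hat t_0(\hat p_0-\hat p_\theta).
\]

The design thus goes for the sell-out when the pilot has left enough time for it.
Otherwise $p_\theta$ matters for so few visitors that a rough value suffices.
The value $\hat p_s-\hat m_s/2$ estimates the midpoint of the interval that (B3) gives for
$i=s$, a familiar device under partial identification (see \cite{Manski} for that framework).

\begin{theorem}\label{Thm:design}
If $n\ge n_0$ and $\delta\le1/20$, then in every shop satisfying (B1) through (B3) this
procedure has
\[
\big(\E[(\widehat\Delta-\Delta)^2]\big)^{1/2}\le(1+C\gamma)\,r .
\]
\end{theorem}

\section{Proofs}

As is common for bandit problems \cite[Section 4.6]{LS}, we generate the purchases from three
independent i.i.d.\ lists: $((\xi^i_j,\eta^i_j))_{j\ge1}$ for $i=0,1$, and $(\theta_j)_{j\ge1}$.
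A visitor with access who sees version $i$ takes the next unread entry of list $i$.
A visitor without access takes the next unread $\theta_j$.
The record then has the law prescribed by (B1).
Let $N_0$, $N_1$ and $M$ be the numbers of entries read, so that $N_0+N_1+M=n$.
From \eqref{eq:delta} and $c\le n$ we get
\begin{equation}\label{eq:large}
\delta^2c\ge16\sigma^{4/3}n^{2/3}c^{-1/3}\ge n^{1/3}/C .
\end{equation}

\subsection{The expected number of purchases}

Let $a_i$ be the expected number of visitors with access when version $i$ is used alone.
Put $t_i:=t(m_i)$ and
\[
\Delta^*:=t_1(p_1-p_\theta)-t_0(p_0-p_\theta).
\]

\begin{lemma}\label{Lem:value}
The number $a_i$ depends only on $n$, $c$ and $m_i$, and
\[
\Delta=a_1(p_1-p_\theta)-a_0(p_0-p_\theta),\qquad 0\le m_i(t_i-a_i)\le\tfrac12\sqrt c .
\]
Moreover, $|\Delta|\le c$, $|\Delta^*|\le c$ and $|\Delta-\Delta^*|\le\sqrt c$.
\end{lemma}

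\begin{proof}
Visitor $k$ has access exactly when $\eta^i_1+\dots+\eta^i_{k-1}<c$.
Conditioning on the past gives $V_i=a_ip_i+(n-a_i)p_\theta$ and $m_ia_i=\E[\min\{S,c\}]$,
where $S\sim\Bin(n,m_i)$. Also $m_it_i=\min\{nm_i,c\}$, so $m_i(t_i-a_i)\ge0$ by Jensen's
inequality. If $nm_i\le c$, then
\[
m_i(t_i-a_i)=\E[(S-c)^+]\le\E[(S-nm_i)^+]=\tfrac12\E|S-nm_i|\le\tfrac12\sqrt c .
\]
If $nm_i\ge c$, then $m_i(t_i-a_i)=\E[(c-S)^+]$, which is largest at $m_i=c/n$.
The remaining claims follow from $0\le p_i-p_\theta\le m_i$ and $m_ia_i\le m_it_i\le c$.
\end{proof}

\subsection{A family of difficult shops}\label{subsec:family}

In all lower bounds, $\xi^i$, $\eta^i$ and $\theta$ are independent Bernoulli variables.
A shop is then specified by $m_0,m_1,p_0,p_1,p_\theta$, and $\xi^i$ has parameter
\begin{equation}\label{eq:w}
w_i:=\frac{p_i-m_i}{1-m_i}\in[p_i-m_i,\,p_i].
\end{equation}
Write $\KL(w,w')$ for the relative entropy of $\Ber(w)$ with respect to $\Ber(w')$.
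Pinsker's inequality and the bound $\KL(w,w')\le(w-w')^2/(w'(1-w'))$, see
\cite[Section 2.4]{Tsybakov}, give
\begin{equation}\label{eq:TV}
d_{\rm TV}\big(\Ber(w)^{\otimes k},\Ber(w')^{\otimes k}\big)\le C\sqrt k\,|w-w'|,
\qquad w,w'\in[p_*/4,p_*].
\end{equation}

Fix $\lambda\in(0,\frac12]$, $\varepsilon\in(0,1]$ and $b\in[p_*/2,p_*)$.
In this subsection, assume that $\delta\le\frac12$ and $c/n\le\min\{p_*/8,\,p_*-b\}$. Set
\[
m_0:=\frac{\lambda c}n,\qquad m_1:=\frac c{n-(1-\lambda)\delta n},\qquad g:=a_0-a_1 .
\]
Then $c/n\le m_1\le2c/n$, $t_0=n$ and $t_0-t_1=(1-\lambda)\delta n$.
By Lemma \ref{Lem:value}, $0\le t_i-a_i\le n/(2\lambda\sqrt c)$. Hence \eqref{eq:large} gives
\begin{equation}\label{eq:g}
a_0\sim n,\qquad g\sim(1-\lambda)\delta n\qquad\text{as }n\to\infty,
\end{equation}
uniformly in the permitted $c$ and $h$. We take $n$ so large that $g>0$.
For real $u,v$ with
\begin{equation}\label{eq:admissible}
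\frac{|u|}{a_0}+\frac{|v|}g\le\frac{m_0}2,
\end{equation}
define the shop $\omega(u,v)$, with associated law $\Prob_{u,v}$, by
\[
p_0:=b+\frac{m_0}2+\frac u{a_0},\qquad
p_1:=b+\frac{m_0a_0}{2a_1},\qquad
p_\theta:=b+\frac vg .
\]
Thus $u$ affects only the variables $\xi^0_j$, and $v$ affects only the variables $\theta_j$.

\begin{lemma}\label{Lem:family}
The shop $\omega(u,v)$ satisfies (B2) and (B3), has $w_0,w_1,p_\theta\in[p_*/4,p_*]$,
and has $\Delta=v-u$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:admissible} gives $0\le p_0-p_\theta\le m_0$.
By Lemma \ref{Lem:value}, $m_0a_0\le c/2\le m_1a_1$. Together with $a_0\ge a_1$, this gives
$m_0/2\le p_1-b\le m_1/2$. Since $|p_\theta-b|\le m_0/2\le m_1/2$, we get
$0\le p_1-p_\theta\le m_1$. Both $p_i$ lie in $[b,b+c/n]\subseteq[p_*/2,p_*]$, and
$m_i\le p_*/4$. The stated ranges now follow from \eqref{eq:w} and (B3).
Substitution in Lemma \ref{Lem:value} gives $\Delta=(a_0-a_1)v/g-u=v-u$.
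\end{proof}

The next lemma is the dilemma from the introduction. Put
\[
N':=\lceil(1+\varepsilon)\delta n\rceil,\qquad A:=\{N_0\le N'\},\qquad
B:=\{N_0>N',\ M\le h\}.
\]

\begin{lemma}\label{Lem:dilemma}
The following statements hold for every design with budget $h$.
\begin{itemize}
\item[(i)] $\Prob_{u,v}(A\cup B)\ge1-C\varepsilon^{-2}n^{-1/3}$ for all $u,v$ satisfying
\eqref{eq:admissible}.
\item[(ii)] The indicator of $A$, and the record on $A$, are functions of $U$, list $1$,
the $\theta$-list and the first $N'$ entries of list $0$.
\item[(iii)] The indicator of $B$, and the record on $B$, are functions of $U$, lists $0$ and
$1$, and $\theta_1,\dots,\theta_h$.
\end{itemize}
\end{lemma}

\begin{proof}
Outside $A\cup B$ we have $M>h$, so all $c$ units are sold:
$\sum_{j\le N_0}\eta_j^0+\sum_{j\le N_1}\eta_j^1=c$.
We also have $N_0>N'$. Using $m_0\le\lambda m_1$ and $N_1\le n-N_0$, we find
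\[
m_0N_0+m_1N_1\le m_1\big(n-(1-\lambda)N_0\big)
\le c-\varepsilon(1-\lambda)\delta nm_1\le c-\tfrac12\varepsilon\delta c .
\]
Therefore $\max_{k\le n}\sum_{j\le k}(\eta^i_j-m_i)\ge\varepsilon\delta c/4$ for some $i$.
By Kolmogorov's inequality, this has probability at most
$16n(m_0+m_1)/(\varepsilon\delta c)^2\le40/(\varepsilon^2\delta^2c)$.
Now (i) follows from \eqref{eq:large}.

For (ii), run the experiment and abort it if it asks for entry $N'+1$ of list $0$.
The event $A$ occurs exactly when the run is completed.
For (iii), abort it instead if it asks for $\theta_{h+1}$.
The event $B$ occurs exactly when this run is completed with $N_0>N'$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{Thm:tests}(a)]
Let $Q$ be the event of rejection.

First suppose that $\delta>\frac12$. Then $\rho\le r\le\sqrt n$.
Take $m_0=m_1=c/n$, so that $a_0=a_1\ge n/2$ by Lemma \ref{Lem:value}.
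Let $p_0=p_\theta=p_*/2$, and let $p_1$ be either $p_*/2$ or $p_*/2+x/a_1$.
Since $x\le c/4$, both choices satisfy (B2) and (B3). They give $\Delta=0$ and $\Delta=x$.
At most $n$ entries of list $1$ are read. So by \eqref{eq:TV}, the two probabilities of $Q$
differ by at most $Cx/\sqrt n\le Cx/\rho$.

Now let $\delta\le\frac12$. Use the family of Section \ref{subsec:family} with
$\lambda=\frac12$, $\varepsilon=1$ and $b=p_*/2$.
For $n\ge n_0$ we have $a_0\ge n/2$, $g\ge\delta n/3$ and $N'\le3\delta n$.
If $u,v\in[0,r/2]$, then \eqref{eq:admissible} holds, because
\[
\frac u{a_0}+\frac vg\le\frac rn+\frac{3r}{2\delta n}\le\frac{2r}{\delta n}
\le\frac c{4n}=\frac{m_0}2 .
\]
Let $y\in[0,r/4]$. By Lemma \ref{Lem:dilemma}(ii) and (iii), \eqref{eq:TV} and
\eqref{eq:delta},
\begin{align*}
|\Prob_{y,y+x}(Q\cap A)-\Prob_{y+x,y+x}(Q\cap A)|&\le C\sqrt{N'}\,x/n\le Cx/r,\\
|\Prob_{y,y+x}(Q\cap B)-\Prob_{y,y}(Q\cap B)|&\le C\sqrt h\,x/g\le Cx/r .
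\end{align*}
With Lemma \ref{Lem:dilemma}(i), this yields
\[
\Prob_{y,y+x}(Q)\le\Prob_{y+x,y+x}(Q\cap A)+\Prob_{y,y}(Q\cap B)+Cx/r+Cn^{-1/3}.
\]
Average over $y$ uniform on $[0,r/4]$. In the first term on the right we may then replace
$y+x$ by $y$, at a cost of at most $4x/r$.
The events $A$ and $B$ are disjoint and $\omega(y,y)$ has $\Delta=0$, so
$\Prob_{y,y}(Q\cap A)+\Prob_{y,y}(Q\cap B)\le\alpha$.
Hence the average of $\Prob_{y,y+x}(Q)$ is at most $\alpha+Cx/r+Cn^{-1/3}$.
Each shop $\omega(y,y+x)$ has $\Delta=x$, and the claim follows.
\end{proof}

For the exact constant we need a simple case of the Bernstein--von Mises phenomenon
\cite[Chapter 10]{vdV}. We include a proof because the prior shrinks.

\begin{lemma}\label{Lem:posterior}
Let $J_n\subset(0,1)$ be intervals whose endpoints tend to $b\in(0,1)$, and let $k_n$ be
integers with $\sqrt{k_n}|J_n|\to\infty$. Let $X_n$ be uniform on $J_n$ and, given $X_n$, let
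$S_n\sim\Bin(k_n,X_n)$. Then $k_n\Var(X_n\mid S_n)\to b(1-b)$ in probability.
\end{lemma}

\begin{proof}
Put $\bar x_n:=S_n/k_n$. The variables $\sqrt{k_n}(\bar x_n-X_n)$ are tight, and
$\sqrt{k_n}\operatorname{dist}(X_n,\partial J_n)\to\infty$ in probability.
So, in probability, $\bar x_n\to b$ and the endpoints of $\sqrt{k_n}(J_n-\bar x_n)$ tend to
$-\infty$ and $+\infty$. It suffices to treat deterministic sequences $\bar x_n$ with these
properties. The posterior density of $\sqrt{k_n}(X_n-\bar x_n)$ is proportional to
\[
z\mapsto\exp\big(-k_n\KL(\bar x_n,\bar x_n+z/\sqrt{k_n})\big)
\quad\text{on }\sqrt{k_n}(J_n-\bar x_n),
\]
and vanishes elsewhere. By Taylor's formula, this function converges pointwise to
$\exp(-z^2/(2b(1-b)))$. By Pinsker's inequality, it is at most $\exp(-2z^2)$.
Apply dominated convergence to its moments of order $0$, $1$ and $2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{Thm:constant}]
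We drop the index $n$. The assumptions give $\delta\to0$, and hence $r/c\le\delta/8\to0$.
Fix $\varepsilon\in(0,\frac12)$ and $b\in[p_*/2,p_*)$.
For large $n$, the family of Section \ref{subsec:family} is available.
We draw $u$ and $v$ independently, as follows.

In case (a), $r=\delta c/8=\frac12(\sigma^2nc)^{1/3}$ for large $n$.
Take $\lambda=\frac12$ and choose $K=K_n\to\infty$ with $Kr/c\to0$.
Let $u$ be uniform on $[-Kr,Kr]$. Let $v=\pm v_0$ with equal probabilities, where
$v_0:=(1-\varepsilon)gm_0/2$. By \eqref{eq:g}, $v_0\sim(1-\varepsilon)r$.

In case (b), $r=\sigma\delta n/\sqrt h=\sigma n^{2/3}h^{-1/6}$ for large $n$, and
$r/(\delta c)\to0$. Take $\lambda=\varepsilon$ and choose $K\to\infty$ with
$Kr/(\delta c)\to0$. Let both $u$ and $v$ be uniform on $[-Kr,Kr]$.

In both cases, \eqref{eq:g} shows that \eqref{eq:admissible} holds on the support of the prior
for large $n$. Also, $w_0$ and $p_\theta$ tend to $b$ uniformly on this support.
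Work under the joint law of $u$, $v$, $U$ and the lists.
Let $\mathcal F$ be generated by $v$ and the variables in Lemma \ref{Lem:dilemma}(ii).
Let $\mathcal G$ be generated by $u$ and the variables in Lemma \ref{Lem:dilemma}(iii).
For any design and estimator, $\1_A$ and $\widehat\Delta\1_A$ are $\mathcal F$-measurable, while
$\1_B$ and $\widehat\Delta\1_B$ are $\mathcal G$-measurable. Since $\Delta=v-u$,
\begin{equation}\label{eq:Bayes}
\E[(\widehat\Delta-\Delta)^2]\ge
\E[\1_A\Var(u\mid\mathcal F)]+\E[\1_B\Var(v\mid\mathcal G)].
\end{equation}
By independence, the two conditional variances equal $\Var(u\mid\xi^0_1,\dots,\xi^0_{N'})$ and
$\Var(v\mid\theta_1,\dots,\theta_h)$. They do not depend on the design.

The parameter $w_0$ is an affine function of $u$ with slope $1/(a_0(1-m_0))\sim1/n$, and
$\sqrt{N'}\,r/n\to\sigma\sqrt{1+\varepsilon}$. Lemma \ref{Lem:posterior} therefore gives
\[
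\frac{\Var(u\mid\mathcal F)}{r^2}\to\frac{b(1-b)}{(1+\varepsilon)\sigma^2}
\quad\text{in probability}.
\]
In case (b), $p_\theta=b+v/g$ and $\sqrt h\,r/g\to\sigma/(1-\varepsilon)$.
The same lemma gives
\[
\frac{\Var(v\mid\mathcal G)}{r^2}\to(1-\varepsilon)^2\,\frac{b(1-b)}{\sigma^2}
\quad\text{in probability}.
\]
In case (a), $\E\big|\E[v\mid\mathcal G]\big|/v_0$ is the total variation distance between the
two possible laws of $(\theta_1,\dots,\theta_h)$. By \eqref{eq:TV}, it is at most
$C\sqrt h\,c/n\to0$. Thus
\[
\frac{\Var(v\mid\mathcal G)}{r^2}=\frac{v_0^2-\E[v\mid\mathcal G]^2}{r^2}\to(1-\varepsilon)^2
\quad\text{in probability}.
\]

All three limits are at least $(1-\varepsilon)^2b(1-b)/\sigma^2$.
By Lemma \ref{Lem:dilemma}(i), $\Prob(A\cup B)\to1$ uniformly over designs.
The worst-case mean squared error is at least the average in \eqref{eq:Bayes}, so
\[
\liminf_{n\to\infty}\frac{R_n(c,h)^2}{r^2}\ge(1-\varepsilon)^2\,\frac{b(1-b)}{\sigma^2}.
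\]
Let $\varepsilon\downarrow0$ and $b\uparrow p_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:fixed}]
Fix a design. By symmetry, we may assume that version $1$ is assigned to at most $n/2$ visitors
with probability at least $\frac12$. For $\varepsilon\in(0,\frac12)$, consider the two shops
\[
m_1=\frac{\sqrt2\,c}n,\qquad m_0=\frac{(2-\sqrt2-\varepsilon)c}n,\qquad
p_0=p_1=p_*,\qquad p_\theta\in\{p_*,\,p_*-m_0\}.
\]
They satisfy (B2) and (B3), and we may use the same $U$ and the same lists $0$ and $1$ for both.
Given an assignment with at most $n/2$ visitors of version $1$, the total demand for good $2$
has mean at most $(1-\varepsilon/2)c$ and variance at most $c$.
By Chebyshev's inequality, with probability at least $\frac12-o(1)$ the stock never runs out,
and then the two records coincide.
By Lemma \ref{Lem:value}, the two values of $\Delta$ differ by
\[
d=m_0(a_0-a_1)=(2-\sqrt2-\varepsilon)(1-1/\sqrt2)\,c+O(\sqrt c).
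\]
The average of the two mean squared errors is therefore at least $(\frac12-o(1))d^2/4$.
Let $\varepsilon\downarrow0$ and note that $(2-\sqrt2)(1-1/\sqrt2)=3-2\sqrt2$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:design}}

The shop is now arbitrary. By \eqref{eq:large}, for $n\ge n_0$ we have $c\ge15$ and
$\delta^2n\ge\delta^2c\ge1$. Hence
\[
\lfloor c/4\rfloor\ge c/5,\qquad h\le\delta^3n\le N\le(1+\delta)\delta n\le n/16,\qquad
\delta\le\gamma\le1 .
\]
In particular, the pilot and the hiding phase fit into the test period, and neither exhausts
the stock.

Let $Z^i_j:=\1_{\{\xi^i_j+\eta^i_j>0\}}$. Consider the five centered random walks with steps
$Z^i_j-p_i$ and $\eta^i_j-m_i$ for $i=0,1$, and $\1_{\{\theta_j>0\}}-p_\theta$.
Let $W$ be the largest absolute value that any of them takes up to time $n$. Put
\[
G_i:=\hat t_i|\hat m_i-m_i|,\qquad G:=\max\{W,G_0,G_1\}.
\]
An average over the first $k\le n$ entries of a list has error at most $G/k$, even if $k$ is
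random.

\begin{lemma}\label{Lem:G}
$\E[G^2]\le C(n+c/\delta)\le C\gamma^4r^2$.
\end{lemma}

\begin{proof}
Doob's inequality gives $\E[W^2]\le5n$. If pilot $i$ sells $\lfloor c/4\rfloor$ units, then
\begin{equation}\label{eq:cap}
\hat t_i\le c\,\ell_i/\lfloor c/4\rfloor\le5\ell_i,
\end{equation}
and so $G_i\le5W$. Otherwise $\hat m_i$ equals $\bar m:=N^{-1}\sum_{j\le N}\eta^i_j$.
If $\bar m\ge m_i/2$, then $t(\bar m)\le2t_i$.
The event $\{\bar m<m_i/2\}$ has probability at most $\exp(-Nm_i/8)$ by the Chernoff bound.
Since $t_i^2m_i\le cn$,
\[
\E\big[t(\bar m)^2(\bar m-m_i)^2\big]\le\frac{4t_i^2m_i}N+n^2m_i^2\exp(-Nm_i/8)
\le\frac{4c}\delta+\frac C{\delta^2}\le\frac{Cc}\delta .
\]
This proves the first inequality. The second follows from $n=\delta r^2/\sigma^2$ and
$c/\delta=(c/n)r^2/\sigma^2$.
\end{proof}

Let $\mathcal H$ be generated by all the $\eta^i_j$. The branch, the labels $f$ and $s$, and
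the quantities $\ell_i,\hat m_i,\hat t_i$ are $\mathcal H$-measurable.
We shall define a variable $H\ge0$, separately on each branch, such that
\begin{equation}\label{eq:goal}
|\widehat\Delta-\Delta^*|\le H+CG/\gamma
\qquad\text{and}\qquad
\E[H^2\mid\mathcal H]\le(1+C\gamma)^2r^2 .
\end{equation}
The theorem then follows from Minkowski's inequality, Lemma \ref{Lem:G}, and
$|\Delta-\Delta^*|\le\sqrt c\le\sqrt n\le C\gamma^2r$.

If $G>c/20$, the first bound in \eqref{eq:goal} holds because
$|\widehat\Delta-\Delta^*|\le2c$. When proving that bound, we may therefore assume $G\le c/20$.
The bounds on $\E[H^2\mid\mathcal H]$ will not use this assumption.

Since $1/t(m)=\max\{1/n,m/c\}$, we have $|\hat t_i-t_i|\le t_i\hat t_i|\hat m_i-m_i|/c$.
By (B3) and $m_it_i\le c$, it follows that $|\hat t_i-t_i|(p_i-p_\theta)\le G$.
Projection onto $[-c,c]$ does not increase the distance to $\Delta^*$. Hence
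\begin{equation}\label{eq:decomposition}
|\widehat\Delta-\Delta^*|\le
\hat t_f|\hat p_f-p_f|+\hat t_s|\hat p_s-p_s|
+(\hat t_s-\hat t_f)|\hat p_\theta-p_\theta|+2G,
\end{equation}
where $0\le\hat t_s-\hat t_f\le D$.

\medskip\noindent
{\sc The balanced branch.}
Here $D<N(1-\hat\lambda+\gamma)\le2N\le n/8$. Thus $\hat t_i\ge7n/8$ and
$m_i\le(c+G)/\hat t_i\le6c/(5n)$ for both $i$.
If the stock sells out, then $c\le m_0N_0+m_1N_1+2G$, which gives $N_0+N_1\ge3n/4$.
If it does not, then $N_0+N_1\ge n-h\ge3n/4$ as well.
The versions alternate after the pilot, so $|N_0-N_1|\le N$, and therefore $N_0,N_1\ge n/4$.
The first two terms of \eqref{eq:decomposition} are thus at most $4G$ each.

If $r<\delta c/8$, then $r=\sigma\delta n/\sqrt h$, and the third term is at most
\[
H:=(1+\gamma)\frac Nh\Big|\sum_{j\le h}\big(\1_{\{\theta_j>0\}}-p_\theta\big)\Big|.
\]
The $\theta$-list is independent of $\mathcal H$, and $p_\theta\le\bar p$. So on this branch
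\[
\E[H^2\mid\mathcal H]\le(1+\gamma)^2N^2\sigma^2/h\le(1+\gamma)^2(1+\delta)^2r^2 .
\]

If $r=\delta c/8$, we use that $|p_s-m_s/2-p_\theta|\le m_s/2$ by (B3). This gives
\[
|\hat p_\theta-p_\theta|\le|\hat p_s-p_s|+|\hat m_s-m_s|+\hat m_s/2 .
\]
The third term is then at most $5G+H$ with $H:=D\hat m_s/2$.
Since $\hat m_f\le c/\hat t_f\le c/(n-2N)$,
\[
H\le\tfrac12N\hat m_f\,\hat\lambda(1+\gamma-\hat\lambda)
\le\frac{(1+\gamma)^2}8\cdot\frac{Nc}{n-2N}\le(1+C\gamma)\frac{\delta c}8=(1+C\gamma)r .
\]
This proves \eqref{eq:goal} on the balanced branch.

\medskip\noindent
{\sc The sell-out branch.}
Here $D>0$, so $\hat t_f\hat m_f=c$ and $|\hat t_fm_f-c|\le G$. Also $N_s=\ell_s\le N$.
We claim that
\begin{equation}\label{eq:Nf}
\hat t_f/2\le N_f\le2\hat t_f .
\end{equation}
Version $f$ sells at most $c$ units, so $N_fm_f\le c+G\le2(c-G)\le2\hat t_fm_f$.
If the stock sells out, version $f$ sells at least $3c/4$ units, so
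$N_fm_f\ge3c/4-G\ge(c+G)/2\ge\hat t_fm_f/2$.
If it does not, then $N_f\ge n-N\ge\hat t_f/2$.
As $m_f\ge(c-G)/\hat t_f>0$, this proves \eqref{eq:Nf}.
Hence the first term of \eqref{eq:decomposition} is at most $2G$.

For the second term, define $w_i$ by \eqref{eq:w}, with $w_i:=0$ if $m_i=1$.
Checking the cases $\eta^i_j=0$ and $\eta^i_j=1$ shows that
\begin{equation}\label{eq:split}
Z^i_j-p_i=(1-w_i)(\eta^i_j-m_i)+X^i_j,\qquad X^i_j:=(1-\eta^i_j)(Z^i_j-w_i).
\end{equation}
Given $\mathcal H$, the $X^i_j$ are independent and centered. Their variances are at most
$w_i(1-w_i)\le\sigma^2$, because $w_i\le p_i\le\bar p$. Put
\[
H:=\frac nN\Big|\sum_{j\le N}X^s_j\Big|.
\]
Since $s$ is $\mathcal H$-measurable, $\E[H^2\mid\mathcal H]\le n^2\sigma^2/N\le r^2$ on this
branch. If pilot $s$ sold $\lfloor c/4\rfloor$ units, the second term is at most $5G$ by
\eqref{eq:cap}. Otherwise $N_s=N$, and it is at most $G+H$ by \eqref{eq:split}.

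If $M\ge\gamma D/4$, the third term is at most $DG/M\le4G/\gamma$.
It remains to treat $M<\gamma D/4$, when the planned sell-out comes late or not at all.
Then $N_f=n-\ell_s-M\ge n/2$. By \eqref{eq:Nf}, $\hat t_f\ge n/4$, and so $D\le3\hat t_f$.
At most $c$ units are sold in total, which gives
\[
N_fm_f-G+\ell_s\hat m_s\le c=\hat t_f\hat m_f .
\]
By \eqref{eq:Nf}, $N_f|\hat m_f-m_f|\le2G$. Consequently,
\[
\hat m_f\big(D-(1-\hat\lambda)\ell_s-M\big)
=\hat m_f\big(N_f+\hat\lambda\ell_s-\hat t_f\big)\le3G .
\]
The condition defining the branch gives
\[
(1-\hat\lambda)\ell_s\le\frac{(1-\hat\lambda)D}{1-\hat\lambda+\gamma}\le\frac D{1+\gamma}
\le\Big(1-\frac\gamma2\Big)D .
\]
Thus $D-(1-\hat\lambda)\ell_s-M\ge\gamma D/4$, and $D\hat m_f\le12G/\gamma$.
Since $\hat p_\theta=\hat p_f$ and $|p_f-p_\theta|\le m_f$, the third term is at most
\[
D|\hat p_f-p_f|+D|m_f-\hat m_f|+D\hat m_f\le6G+3G+12G/\gamma .
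\]
This proves \eqref{eq:goal} on the sell-out branch, and with it the theorem. \qed

\subsection{Proofs of the remaining statements}

\begin{proof}[Proof of the upper bound in Theorem \ref{Thm:constant}]
The assumptions give $\delta\to0$ and $\gamma\to0$. Apply Theorem \ref{Thm:design}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:order}]
The estimator $0$ shows that $R_n(c,h)\le c$. We show next that $R_n(c,h)\le Cr$.
If $64\sigma^2n/c^2>20^{-3}$, then $c\le C\sqrt n$. In that case
$r\ge\min\{\frac12(\sigma^2nc)^{1/3},\sigma\sqrt n\}\ge c/C$, and the estimator $0$ suffices.
Otherwise, apply Theorem \ref{Thm:design} with the budget
$h':=\min\{h,\lfloor n/8000\rfloor\}$. For this budget $\delta\le1/20$, and
$r_n(c,h')\le Cr_n(c,h)$.

For the lower bound, take a procedure whose root mean squared error is at most $L>0$ in every
shop. Let $C_1\ge1$ be the constant in Theorem \ref{Thm:tests}(a), and put $x:=\rho/(4C_1)$.
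Suppose that $L<x/4$. By Markov's inequality, the test that rejects when $\widehat\Delta>x/2$
has level $4L^2/x^2<\frac14$, and its power exceeds $\frac34$ whenever $\Delta=x$.
But Theorem \ref{Thm:tests}(a) gives a shop with $\Delta=x$ in which the power is at most
$\frac12+C_1n^{-1/3}$. For $n\ge n_0$ this is a contradiction. Hence $L\ge\rho/(16C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:tests}(b)]
Take a procedure from the preceding proof with root mean squared error at most $L:=C\rho$.
Reject when $|\widehat\Delta|\ge L/\sqrt\alpha$. By Markov's inequality, this test has level
$\alpha$. If $|\Delta|\ge L(\alpha^{-1/2}+\beta^{-1/2})$, it can fail to reject only when
$|\widehat\Delta-\Delta|>L/\sqrt\beta$, which has probability at most $\beta$.
\end{proof}

\section{Conclusions}

A shared stock limits the information in an A/B test. Traffic given to the slower version delays
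the sell-out, and without a sell-out the experiment cannot see what the faster version would
lose. In our model with a fully shared stock and $\sqrt n\ll c\ll n$, this costs an error of
order $c$ in the worst case if the assignment is drawn in advance.
A pilot followed by one decision reduces the error to $(\frac12+o(1))(\sigma^2nc)^{1/3}$,
and further adaptation cannot improve even the constant.
Hiding stock helps slowly: once the budget matters, halving the error takes $64$ times the budget.

These are worst-case statements. They do not exclude more precise tests for shops whose demand is
known to be far from their stock. Our upper bounds use a single rare good, unit demand,
identically distributed visitors and the substitution inequality.
We have not determined the constants at the transitions $c\asymp\sqrt n$, $c\asymp n$,
$h\asymp n^2/c^2$ and $h\asymp n$.

\end{document}
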